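\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{Subgaussian Tails Are the Threshold for SoS Certifiability}
\author{Claude}
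\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Hopkins, Pensia and Tiegel showed that the moments of every subgaussian distribution have dimension-free sum-of-squares (SoS) certificates. We strengthen their theorem to an equivalence: tails of the form $\exp(-t^\alpha)$ guarantee such certificates \emph{if and only if} $\alpha\ge 2$. For every $\eps>0$, every bound $B$ and every proof degree, we construct an isotropic distribution on a hypercube $\{\pm1\}^d$ that satisfies $(\E\ip{X,v}^q)^{1/q}\le 2q^{1/2+\eps}\|v\|_2$ for all even $q$, although no SoS proof of that degree bounds its fourth moments by $B$. The construction places a system of linear equations on a coset complex of high girth. The main step shows that an SoS certificate on this sparse complex descends to a refutation of the system.
\end{abstract}

\section{Introduction}

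\paragraph{Motivation: Tail Decay \emph{vs} Efficient Certificates}
Light tails make robust estimation possible. If the $m$-th moments of a distribution are bounded in all directions, then its mean is determined up to error $O(\eta^{1-1/m})$ even after an $\eta$-fraction of the data is corrupted. The known general polynomial-time algorithms with this guarantee need the moment bound to have a low-degree sum-of-squares proof \cite{HL18,KS17,KSS18}. This paper determines which rates of tail decay $\exp(-t^\alpha)$ force such a proof to exist.

\begin{definition}[Sub-Weibull Distributions]
Let $s,\alpha>0$. A distribution on $\R^d$ with mean $\mu$ is \emph{$(s,\alpha)$-sub-Weibull} if
$(\E\ip{X-\mu,v}^q)^{1/q}\le s\,q^{1/\alpha}\|v\|_2$ for all $v\in\R^d$ and all even $q\ge2$.
\end{definition}

Up to constants, this says that every unit projection has tails $\exp(-(t/s)^\alpha)$. The cases $\alpha=2$ and $\alpha=1$ are the subgaussian and the subexponential distributions.

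\paragraph{Certifiable Moments}
We use two versions of the standard notion from \cite{HL18,KSS18}.

\begin{definition}[Certifiably Bounded Distributions]\label{def:cert}
Let $m$ be even and $2k\ge m$. For a distribution with mean $\mu$, put $\Pi(v)=B^m\|v\|_2^m-\E\ip{X-\mu,v}^m$. The distribution is \emph{$(B,m)$-certifiably bounded} if $\Pi$ is a sum of squares. It is \emph{$(B,m)$-certifiably bounded in degree $2k$} if $\Pi$ agrees on the unit sphere with a sum of squares of polynomials of degree at most $k$.
\end{definition}

The first notion implies the second, and the second becomes easier to satisfy as $k$ grows. For fixed $k$ it is a semidefinite program of size polynomial in $d$. Our starting point is the following theorem of Diakonikolas, Hopkins, Pensia and Tiegel.

\begin{theorem}[{\cite[Theorem 1.6]{DHPT24}}]\label{thm:dhpt}
For a universal constant $C$, all $(s,2)$-sub-Weibull distributions are $(Cs\sqrt m,m)$-certifiably bounded for all even $m$.
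\end{theorem}

\paragraph{This Work: Where Does Certifiability End?}
Many distributions with heavier tails are certifiable as well. Examples are those with a Poincar\'e inequality \cite{KS17} and, by a recent theorem of Storozhenko, all isotropic log-concave distributions \cite{Sto26}. The authors of \cite{DHPT24} asked whether their theorem extends to broader tail classes, and named $\alpha=1$ as the first candidate. A counterexample at $\alpha=1$ would still leave room for an extension to, say, $\alpha=1.99$. We therefore ask for the exact range.

\begin{question}\label{q:main}
For which $\alpha$ do all $(1,\alpha)$-sub-Weibull distributions have moment certificates whose bound and degree are independent of the dimension?
\end{question}

\subsection{Main Result: The Threshold Is \emph{Exactly} $\alpha=2$}

Our main result is the following construction.

\begin{theorem}[Nearly Subgaussian Distributions Without Certificates]\label{thm:main}
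For every $\eps>0$, $B>0$ and integer $k\ge2$, there are a dimension $d$ and a distribution $P$ on $\{\pm1\}^d$, with mean zero and identity covariance, such that:
\begin{enumerate}[label=(\roman*)]
\item $(\E_{Y\sim P}\ip{Y,v}^q)^{1/q}\le 2q^{1/2+\eps}\|v\|_2$ for all $v\in\R^d$ and all even $q\ge2$;
\item for every even $m$ with $4\le m\le 2k$, $P$ is not $(B,m)$-certifiably bounded in degree $2k$.
\end{enumerate}
\end{theorem}

This answers Question~\ref{q:main} and turns Theorem~\ref{thm:dhpt} into a characterization.

\begin{theorem}[Threshold for Certifiability]\label{thm:threshold}
For $\alpha>0$, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $\alpha\ge2$.
\item There is a constant $C$ such that all $(s,\alpha)$-sub-Weibull distributions, in all dimensions, are $(Cs\sqrt m,m)$-certifiably bounded for all even $m$.
\item There are \emph{some} even $m\ge4$, \emph{some} degree $2k\ge m$ and \emph{some} $B<\infty$ such that all $(1,\alpha)$-sub-Weibull distributions, in all dimensions, are $(B,m)$-certifiably bounded in degree $2k$.
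\end{enumerate}
\end{theorem}

The implication $(1)\Rightarrow(2)$ is Theorem~\ref{thm:dhpt}. Our contribution is $(3)\Rightarrow(1)$.

\paragraph{Discussion}
The transition is abrupt. At $\alpha=2$, every moment has a certificate of the optimal scale and of the smallest possible degree. For any $\alpha<2$, no even moment beyond the second has a dimension-free certificate over the whole class, at any fixed degree. The result uses no complexity assumption.

Two limits should be kept in mind. Theorem~\ref{thm:main} is a lower bound against SoS proofs, not against all algorithms. Also, $d$ is an extremely fast-growing function of $\eps^{-1}$, $B$ and $k$, so the theorem says little about how the best certifiable bound grows with $d$.

\subsection{Implications of Theorem~\ref{thm:main}}

Table~\ref{tab} places the result among the known ones. In Section~\ref{sec:impl} we deduce that certifiability already fails under a single moment profile $q^{1/2+o(1)}$. We also show that the failure survives any fixed number of truly subgaussian moments, and that it is inherited by large samples.

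\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Assumption & Certifiable scale of the $m$-th moment & Reference\\
\midrule
subgaussian ($\alpha=2$) & $O(\sqrt m)$ & \cite{DHPT24}\\
Poincar\'e inequality & $O_m(1)$ & \cite{KS17}\\
isotropic log-concave & $O(m)$ & \cite{Sto26}\\
bounded $m$-th moments & $O(d^{1/4-1/(2m)})$, in degree $O(m)$ & \cite{HT26}\\
sub-Weibull, any $\alpha<2$ & unbounded, in every fixed degree & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Certificates for even $m\ge4$. The parameter in each assumption is $O(1)$.}\label{tab}
\end{table}

\subsection{Overview of Techniques}

\paragraph{Distributions from Hypergraphs}
Take an $R$-partite hypergraph and put an independent random sign on each vertex. Let $X$ have one coordinate for each hyperedge, equal to the product of the signs on it. A sampling argument shows that the $q$-th moments of $X$ are governed by the sub-hypergraphs on $qR^2$ vertices. So nearly subgaussian moments follow if \emph{all} sub-hypergraphs, of every size, are sparse.

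\paragraph{A Large Fourth Moment That Is Not There}
Pick one vertex in each part. If the hyperedges inside this transversal are the $M$ nonzero words of a linear code, their normalized sum has fourth moment about $M$. Here $M$ can exceed any fixed power of $R$. We color the vertices and keep a hyperedge only if its colors satisfy a linear equation. The $M$ equations are chosen so that few of them can hold simultaneously, while low-degree SoS cannot refute that all of them do.

\paragraph{Making the Hypergraph Sparse}
If every transversal is allowed, the hypergraph contains dense grids, and these cause heavy tails. We instead allow only the transversals $(gG_{[R]\setminus i})_{i\le R}$, where $g$ ranges over a finite group generated by subgroups $U_1,\dots,U_R$, and $G_{[R]\setminus i}$ is generated by all of them except $U_i$. The group is built so that the graph between any two parts has high girth. Girth of order $1/\eps$ gives moment growth $q^{1/2+\eps}$, at the cost of a factor polynomial in $R$.

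\paragraph{Descending a Certificate}
Removing transversals could make the moments easier to certify. We show that it does not, provided that the sizes $|U_i|$ grow quickly and the colors are random. A certificate assigns vectors to partial transversals. Each vertex of the last part sees a copy of the same smaller complex. A partial transversal that omits the last part is seen by at least $|U_R|$ such vertices. By Grothendieck's inequality, the Gram matrix of the corresponding vectors is then almost uncorrelated with the color of the last vertex. After averaging and rotating, we can replace that vertex by a free color variable. Repeating this $R$ times gives a low-degree refutation of the linear equations, which is impossible.

\subsection{Related and Prior Work}

\paragraph{Certifiable Distributions}
Theorem~\ref{thm:dhpt} rests on Talagrand's subgaussian comparison theorem, which has since been strengthened in \cite{vH25,HST26}. The dimension-free results for heavier tails in Table~\ref{tab} use geometric hypotheses that go beyond the tails of projections.

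\paragraph{Lower Bounds for Moment Tensors}
Barak et al.\ \cite{BBHKSZ12} proved conditional hardness of approximating the $2\to4$ norm. Harrow, Natarajan and Wu \cite{HNW19} proved unconditional SoS gaps, which Hopkins and Tiegel amplified by tensoring \cite{HT26}. These results do not control higher moments. Closest to ours is the work of Hopkins and Li \cite{HL19}. Under the Small Set Expansion Hypothesis, it shows that a fixed number of subgaussian moments does not imply certifiability. Theorem~\ref{thm:main} controls the moments of all orders at once.

\paragraph{Origins of the Ingredients}
The link between the density of a hypergraph and the moments of its Rademacher chaos is Blei's theory of combinatorial dimension \cite{Ble01}. Our sampling lemma uses Maurey's empirical method \cite{Pis81}. Finite groups and complexes without short coset cycles were constructed by Januszkiewicz and \'Swi\k{a}tkowski \cite{JS06} and by Otto \cite{Ott12}, and such complexes were used in learning theory in \cite{BCDMY22}. Lemma~\ref{lem:groups} is a variant of these constructions, which we prove in the form we need. The pseudoexpectation in Lemma~\ref{lem:base} follows Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}. The descent argument treats one part at a time, like the partite construction of Ne\v{s}et\v{r}il and R\"odl \cite{NR79}, and is related in spirit to subsampling theorems for relaxations \cite{BHHS11}.

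\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\|Z\|_{L_q}=(\E|Z|^q)^{1/q}$, and $I\setminus i$ for $I\setminus\{i\}$. Euclidean spaces are real and finite-dimensional. A form is a homogeneous polynomial.

\subsection{Standard Tools}

\begin{fact}[Azuma--Hoeffding]\label{f:azuma}
Let $S$ be a sum of martingale differences. Suppose that, given the past, the $j$-th difference lies in an interval of length $2b_j$, with $b_j$ deterministic. Then $\|S\|_{L_q}\le(q\sum_jb_j^2)^{1/2}$ for $q\ge2$.
\end{fact}

\begin{fact}[Moore Bound]\label{f:moore}
A graph on $t$ vertices with no cycle of length at most $2\ell$ has at most $2t^{1+1/\ell}$ edges.
\end{fact}

\begin{fact}[Grothendieck's Inequality]\label{f:groth}
If $|\sum_{i,j}a_{ij}s_is'_j|\le\eta$ for all signs $s_i,s'_j$, then $|\sum_{i,j}a_{ij}\ip{y_i,y'_j}|\le2\eta$ for all $y_i,y'_j$ in the unit ball of a Euclidean space.
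\end{fact}

\begin{fact}[Aligning Two Families of Vectors]\label{f:align}
Let $y_1,\dots,y_t$ and $y'_1,\dots,y'_t$ lie in a Euclidean space of dimension at least $t$. If their Gram matrices differ entrywise by at most $\eta$, there is an orthogonal map $O$ with $\|Oy_j-y'_j\|_2\le\sqrt{\eta t}$ for all $j$.
\end{fact}
\begin{proof}
Write the two matrices of column vectors as $W\Gamma^{1/2}$ and $W'\Gamma'^{1/2}$, where $W,W'$ are isometries and $\Gamma,\Gamma'$ are the Gram matrices. Choose $O$ with $OW=W'$, and use $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_\op\le\|\Gamma-\Gamma'\|_\op^{1/2}\le\sqrt{\eta t}$.
\end{proof}

\begin{fact}[Free Products]\label{f:free}
(a) For groups $A,A'$, the kernel of $A*A'\to A\times A'$ is free on the commutators $[a,b]=aba^{-1}b^{-1}$ with $a\in A\setminus1$, $b\in A'\setminus1$ \cite[I.1.3, Proposition 4]{Ser80}.
(b) A nontrivial element of length at most $t$ in a free group has nontrivial image under some homomorphism to the symmetric group $S_{t+1}$.
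\end{fact}

For (b), let the letters of the reduced word move a point along a path, and extend the resulting partial injections to permutations.

\subsection{Sum-of-Squares Proofs}

\begin{fact}[Homogenization; see \cite{dKLP05}]\label{f:homog}
Let $\Pi$ be a form of even degree $m\le2k$. Then $\Pi$ agrees on the unit sphere with a sum of squares of polynomials of degree at most $k$ if and only if $\|v\|_2^{2k-m}\Pi(v)$ is a sum of squares of forms of degree $k$.
\end{fact}
\begin{proof}
One direction is immediate. For the other, average over $v\mapsto-v$. This replaces each square by the squares of its even and odd parts. On the sphere, each part equals a form of degree $k$ or $k-1$. Multiply the squares of the latter by $\|v\|_2^2$. Two forms of degree $2k$ that agree on the sphere are equal.
\end{proof}

\begin{fact}[SoS Jensen]\label{f:jensen}
If $X,Y$ are finitely supported and $\E[Y\mid X]=\theta X$, then $\E\ip{Y,v}^m-\theta^m\E\ip{X,v}^m$ is a sum of squares for every even $m$.
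\end{fact}
\begin{proof}
The binary form $y^m-x^m-mx^{m-1}(y-x)$ is nonnegative, hence a sum of squares. Substitute $x=\theta\ip{X,v}$ and $y=\ip{Y,v}$, and take expectations.
\end{proof}

\section{Descent Theorem: Certificates on Sparse Complexes}

The next theorem is the main technical step. It gives a sparse colored complex on which sums of squares of bounded local functions prove essentially nothing more about the colors than they do on a full product space.

\begin{theorem}[Descent]\label{thm:descent}
Fix integers $R,\ell\ge2$, a finite set $\Sigma$, sets $I_1,\dots,I_N\subseteq[R]$, and $\delta>0$. There are disjoint finite sets $V_1,\dots,V_R$, a set $\Omega\subseteq V_1\times\dots\times V_R$, and a coloring $c:\bigcup_iV_i\to\Sigma$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $i\ne j$, the bipartite graph with edge set $\{(x_i,x_j):x\in\Omega\}$ has no cycle of length at most $2\ell$.
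\item Let $F:\Sigma^R\to\R$. Suppose that
\[
F(c(x_1),\dots,c(x_R))=\Big\|\sum_{\nu=1}^Nf_\nu(x)\Big\|_2^2\qquad\text{for all }x\in\Omega,
\]
where each $f_\nu$ takes values in the unit ball of a Euclidean space and depends only on the coordinates in $I_\nu$. Then there are vector-valued functions $f'_\nu$ on $\Sigma^R$, each depending only on the coordinates in $I_\nu$, such that
\[
\Big|F(z)-\Big\|\sum_{\nu=1}^Nf'_\nu(z)\Big\|_2^2\Big|\le\delta\qquad\text{for all }z\in\Sigma^R.
\]
\end{enumerate}
\end{theorem}

The integer $\ell$ is fixed for the rest of this section.

\subsection{Finite Groups Without Short Coset Cycles}

\begin{lemma}\label{lem:star}
To each pair of finite groups $A,A'$ one can assign a finite quotient $A\star A'$ of $A*A'$ so that:
\begin{enumerate}[label=(\roman*)]
\item the map $A*A'\to A\times A'$ factors through $A\star A'$;
\item homomorphisms $A_0\to A$ and $A'_0\to A'$ induce a homomorphism $A_0\star A'_0\to A\star A'$;
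\item a nonempty product of at most $2\ell$ non-identity elements, taken alternately from $A$ and $A'$, is nontrivial in $A\star A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C$ be the kernel of $A*A'\to A\times A'$. Let $K$ be the intersection of the kernels of all homomorphisms $C\to S_{4\ell+1}$. Since $C$ is finitely generated, $K$ has finite index. It is characteristic in $C$, hence normal in $A*A'$. Put $A\star A'=(A*A')/K$. Then (i) is clear. For (ii), the induced map of free products sends $C_0$ into $C$. Composing it with homomorphisms $C\to S_{4\ell+1}$ shows that it sends $K_0$ into $K$.

For (iii), the product is nontrivial in $A*A'$, and we may assume that it lies in $C$. Write each prefix as $wab$ with $w\in C$, $a\in A$, $b\in A'$. Appending an element of $A'$ does not change $w$. Appending $\tilde a\in A$ lengthens $w$ by at most two commutators, because
\[
ab\tilde a=[a,b]\,[a\tilde a,b]^{-1}\,a\tilde a\,b .
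\]
So the product has length at most $4\ell$ in the free group $C$. By Fact~\ref{f:free} it is not in $K$.
\end{proof}

\begin{lemma}\label{lem:groups}
Let $U_1,\dots,U_R$ be finite groups. For each $I\subseteq[R]$ there is a finite group $G_I$, generated by copies of $(U_i)_{i\in I}$ and depending only on these groups, such that:
\begin{enumerate}[label=(\roman*)]
\item for $I'\subseteq I$, the identity on generators extends to an embedding $G_{I'}\le G_I$, and there is a homomorphism $\rho_{I'}:G_I\to G_{I'}$ that fixes $U_i$ for $i\in I'$ and kills $U_i$ for $i\notin I'$;
\item for distinct $i,j\in I$, consider the bipartite graph that joins a left coset of $G_{I\setminus i}$ to a left coset of $G_{I\setminus j}$ when they intersect. This graph has no cycle of length at most $2\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $G_\emptyset=1$ and $G_{\{i\}}=U_i$, and use induction on $|I|$. For $i<j$ in $I$, put
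\[
H=G_{I\setminus\{i,j\}},\qquad A=\ker(G_{I\setminus j}\to H),\qquad A'=\ker(G_{I\setminus i}\to H).
\]
Then $G_{I\setminus j}=A\rtimes H$ and $G_{I\setminus i}=A'\rtimes H$. By Lemma~\ref{lem:star}(ii), $H$ acts on $A\star A'$, and we define
\[
T^I_{ij}=(A\star A')\rtimes H .
\]
This group contains $G_{I\setminus j}$ and $G_{I\setminus i}$, which share $H$. So it contains a canonical copy of each $U_l$, $l\in I$. Let $G_I$ be the subgroup of $\prod_{i<j}T^I_{ij}$ generated by the diagonal copies of the $U_l$.

It suffices to prove (i) for $I'=I\setminus l$. For the retraction, choose a pair containing $l$, say with $l=j$. The map $G_I\to T^I_{ij}\to A\rtimes H$ given by Lemma~\ref{lem:star}(i) is the required $\rho_{I'}$.

For the embedding, we need a homomorphism $G_{I'}\to T^I_{ij}$ respecting generators, for each pair $i<j$. If $l\in\{i,j\}$, use the inclusion. Otherwise, the three groups that define $T^{I'}_{ij}$ are subgroups of $H$, $A$ and $A'$, with the same conjugation action. This holds because retractions commute with embeddings, as one checks on generators. Lemma~\ref{lem:star}(ii) then gives $T^{I'}_{ij}\to T^I_{ij}$, which we compose with $G_{I'}\to T^{I'}_{ij}$. The resulting map $G_{I'}\to G_I$ is injective, since $\rho_{I'}$ is a left inverse.

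For (ii), suppose there is a cycle of length $2t\le2\ell$. Pick an element $g_e$ in the intersection that corresponds to its $e$-th edge, with indices modulo $2t$. The elements $g_e^{-1}g_{e+1}$ lie alternately in $G_{I\setminus j}\setminus H$ and $G_{I\setminus i}\setminus H$, and their product is $1$. Project to $T^I_{ij}$ and move all $H$-components to the right. This only conjugates the other components. We obtain a trivial alternating product of $2t$ non-identity elements in $A\star A'$, contradicting Lemma~\ref{lem:star}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:descent}}

\paragraph{Choosing the groups and the colors.}
Let $n=|\Sigma|$. We choose cyclic groups $U_1,U_2,\dots,U_R$ in this order. Suppose that $H=G_{[i-1]}$ is already determined. Put $t=N|H|n^R$, and choose $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
2N^2\sqrt{6\eta t}\le\delta/R .
\end{equation}
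None of these quantities depends on $U_i$. Let $U_i$ have a large order $L$, and let $D$ be the kernel of $\rho_{[i-1]}:G_{[i]}\to H$. Every element of $G_{[i]}$ is uniquely $xh$ with $x\in D$ and $h\in H$. For each $h\in H$, the left cosets of $hU_ih^{-1}\le D$ partition $D$ into blocks of size $L$. Call a function on $D$ \emph{coarse} if it is constant on the blocks of one of these $|H|$ partitions.

We claim that, for large $L$, there is a coloring $c_i:D\to\Sigma$ such that
\begin{equation}\label{eq:disc}
\Big|\E_{x\in D}\big[(n\mathbf 1_{c_i(x)=z}-1)\,\phi(x)\phi'(x)\big]\Big|\le\eta
\end{equation}
for all $z\in\Sigma$ and all coarse $\phi,\phi':D\to\{\pm1\}$. Indeed, for a uniformly random coloring, Hoeffding's inequality and a union bound give failure probability at most
\[
2n|H|^2\,4^{|D|/L}\exp(-2\eta^2|D|/n^2).
\]
Since $|D|\ge L$, this is less than $1$ for large $L$. Fix such $L$ and $c_i$, and extend $c_i$ to $G_{[i]}$ by $c_i(xh)=c_i(x)$.

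Let $D_z=\{x\in D:c_i(x)=z\}$. Taking $\phi=\phi'=1$ in \eqref{eq:disc} gives $|n|D_z|/|D|-1|\le\eta$, so $D_z\ne\emptyset$. Combining this with \eqref{eq:disc} and Fact~\ref{f:groth}, we get
\begin{equation}\label{eq:gram}
\Big|\E_{x\in D_z}\ip{\phi(x),\phi'(x)}-\E_{x\in D}\ip{\phi(x),\phi'(x)}\Big|\le3\eta
\end{equation}
for all coarse $\phi,\phi'$ with values in the unit ball of a Euclidean space.

\paragraph{The complex.}
Let $G=G_{[R]}$, let $V_i$ be the set of left cosets of $G_{[R]\setminus i}$ (labeled by $i$), and let
\[
\Omega=\{(gG_{[R]\setminus1},\dots,gG_{[R]\setminus R}):g\in G\},\qquad
c(gG_{[R]\setminus i})=c_i(\rho_{[i]}g).
\]
The coloring is well defined because $\rho_{[i]}$ maps $G_{[R]\setminus i}$ into $G_{[i-1]}$. Property (a) is Lemma~\ref{lem:groups}(ii).

\paragraph{Intermediate representations.}
For $0\le i\le R$, a \emph{level-$i$ representation of $F$ with error $\gamma$} is a family of functions $f_\nu(g,z_{>i})$ on $G_{[i]}\times\Sigma^{R-i}$, with values in the unit ball of a Euclidean space, such that:
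\begin{itemize}
\item if $j\le i$ and $j\notin I_\nu$, then $f_\nu$ is unchanged when $g$ is multiplied on the right by $U_j$;
\item if $j>i$ and $j\notin I_\nu$, then $f_\nu$ does not depend on $z_j$;
\item $\|\sum_\nu f_\nu(g,z_{>i})\|_2^2$ is everywhere within $\gamma$ of $F(c_1(\rho_{[1]}g),\dots,c_i(\rho_{[i]}g),z_{>i})$.
\end{itemize}
Right multiplication by $U_j$ changes only the $j$-th coordinate of a point of $\Omega$. So the hypothesis of (b) gives a level-$R$ representation with error $0$. A level-$0$ representation with error $\delta$ gives the conclusion. It therefore suffices to pass from level $i$ to level $i-1$ while adding at most $\delta/R$ to the error.

\paragraph{One step down.}
Let $(f_\nu)$ be a level-$i$ representation with error $\gamma$, and use the notation of the $i$-th choice above. We may assume that the target space $\mathcal H$ has dimension at least $t$. For $h\in H$ and $z\in\Sigma$, define
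\[
\bar f_\nu(h,z,z_{>i})=|D_z|^{-1/2}\big(\mathbf 1_{x\in D_z}\,f_\nu(xh,z_{>i})\big)_{x\in D}\in\mathcal H^D .
\]
These vectors have norm at most $1$, and
\[
\Big\|\sum_\nu\bar f_\nu(h,z,z_{>i})\Big\|_2^2=\E_{x\in D_z}\Big\|\sum_\nu f_\nu(xh,z_{>i})\Big\|_2^2 .
\]
For $x\in D_z$ we have $c_i(xh)=z$, and $\rho_{[j]}(xh)=\rho_{[j]}h$ for $j<i$. Hence $(\bar f_\nu)$ meets every requirement of a level-$(i-1)$ representation with error $\gamma$, with one exception: $\bar f_\nu$ may depend on $z$ when $i\notin I_\nu$.

To repair this, let $\cO=\{(\nu,h,z_{>i}):i\notin I_\nu\}$, so that $|\cO|\le t$. For each index in $\cO$, the function $x\mapsto f_\nu(xh,z_{>i})$ is coarse, because $x(huh^{-1})h=xhu$ for $u\in U_i$. Fix $z_0\in\Sigma$. By \eqref{eq:gram}, the Gram matrices of the two families
\[
\big(\bar f_\nu(h,z,z_{>i})\big)_{\cO}\qquad\text{and}\qquad\big(\bar f_\nu(h,z_0,z_{>i})\big)_{\cO}
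\]
differ entrywise by at most $6\eta$. Fact~\ref{f:align} gives an orthogonal map $O_z$, depending only on $z$, that carries each vector of the first family to within $\sqrt{6\eta t}$ of its counterpart. Set
\[
f'_\nu(h,z,z_{>i})=
\begin{cases}
O_z\bar f_\nu(h,z,z_{>i})&\text{if }i\in I_\nu,\\
\bar f_\nu(h,z_0,z_{>i})&\text{if }i\notin I_\nu.
\end{cases}
\]
These functions have norm at most $1$ and have all the required invariances. The vectors $\sum_\nu f'_\nu$ and $O_z\sum_\nu\bar f_\nu$ have norm at most $N$ and differ by at most $N\sqrt{6\eta t}$. By \eqref{eq:eta}, their squared norms differ by at most $\delta/R$. \qed

\section{Nearly Subgaussian Distributions Without Certificates}

We build the linear system in Section~\ref{sec:base}, define the distribution and bound its moments in Section~\ref{sec:moments}, and rule out certificates in Section~\ref{sec:nocert}. Section~\ref{sec:final} puts the pieces together.

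\subsection{A Linear System That SoS Cannot Refute}\label{sec:base}

Fix $k\ge2$ and $r\ge2$. Let
\[
\cT=\F_2^r\setminus\{0\},\qquad M=|\cT|=2^r-1,\qquad\tau=2\cdot4^k .
\]
We call the elements of $\cT$ \emph{types}. Let $\lambda_1,\dots,\lambda_R$ be the nonzero vectors in $\F_2^r$ of Hamming weight at most $2k+1$, so that $R\le(r+1)^{2k+1}$. For $u\in\cT$ and $Z\subseteq\cT$, put
\[
J_u=\{i\in[R]:\ip{\lambda_i,u}=1\},\qquad J(Z)=\bigcup_{u\in Z}J_u .
\]
The sets $J_u$ are nonempty and distinct. They also satisfy
\begin{equation}\label{eq:cover}
|Z|\le2k\ \text{ and }\ J_u\subseteq J(Z)\quad\Longrightarrow\quad u\in\spn Z .
\end{equation}
To see this, suppose that $u\notin\spn Z$. The space $\spn(Z\cup\{u\})$ projects injectively to some set of at most $2k+1$ coordinates. Hence some $\lambda_i$ supported on these coordinates vanishes on $Z$ and not on $u$.

\begin{lemma}\label{lem:base}
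There are a finite set $\Sigma$, functions $w_u:\Sigma^R\to\{0,1\}$ for $u\in\cT$, with $w_u$ depending only on the coordinates in $J_u$, and a linear functional $\pE$ on real functions on $\Sigma^R$, such that:
\begin{enumerate}[label=(\alph*)]
\item for any lists $L_1,\dots,L_R\subseteq\Sigma$, at most $\tau\sum_i|L_i|$ types $u$ have $w_u=1$ at some point of $\prod_{i\in J_u}L_i$;
\item $\pE[\prod_{u\in Z}w_u]=1$ whenever $|Z|\le2k$;
\item $\pE[f^2]\ge0$ whenever $f$ is a sum of functions, each depending only on the coordinates in $J(Z)$ for some $Z$ with $|Z|\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a large prime $p$ and distinct points $t_u\in\F_p$, $u\in\cT$. Let $\Sigma$ be the space of univariate polynomials over $\F_p$ of degree less than $\tau$. For $\beta\in\F_p^\cT$, put
\[
\gamma_u(z)=\sum_{i\in J_u}z_i(t_u),\qquad w_u(z)=\mathbf 1[\gamma_u(z)=\beta_u].
\]

\emph{Part (a).} Choose $\beta$ uniformly at random. A violation of (a) has a pattern consisting of:
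the list sizes, whose sum $b$ is less than $M$;
a set $Z$ of $\tau b+1$ types;
and, for each $u\in Z$ and $i\in J_u$, the position in $L_i$ of the value used for $u$.
The number of patterns does not depend on $p$. A fixed pattern can occur only if $(\beta_u)_{u\in Z}$ lies in the image of a fixed linear map $\Sigma^b\to\F_p^Z$. The domain has dimension $\tau b<|Z|$, so this has probability at most $1/p$. For large $p$, some $\beta$ satisfies (a).

\emph{Definition of $\pE$.} For $y\in\F_p^\cT$, write $\gamma_y=\sum_uy_u\gamma_u$. For a linear form $\gamma$ on $\Sigma^R$, let $\supp\gamma\subseteq[R]$ be the set of coordinates on which it depends. Evaluations at any $\tau$ distinct points are linearly independent on $\Sigma$. Hence
\begin{equation}\label{eq:supp}
|\supp y|\le\tau\quad\Longrightarrow\quad\supp\gamma_y=J(\supp y).
\end{equation}
Call $y$ \emph{short} if $|\supp y|\le4^k=\tau/2$. By \eqref{eq:supp}, distinct short vectors give distinct forms. Write $\chi(a)=\exp(2\pi\sqrt{-1}\,a/p)$, and define $\pE$ on the characters of $\Sigma^R$ by
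\[
\pE[\chi\circ\gamma]=
\begin{cases}
\chi(\ip{y,\beta})&\text{if }\gamma=\gamma_y\text{ with }y\text{ short},\\
0&\text{otherwise.}
\end{cases}
\]
This definition commutes with complex conjugation, so $\pE$ is real on real functions.

\emph{Part (b).} The function $\prod_{u\in Z}w_u$ is the average of $\chi(\gamma_y-\ip{y,\beta})$ over all $y$ supported in $Z$. All of these $y$ are short, so $\pE$ gives each term the value $1$.

\emph{Part (c).} The Fourier expansion of $f$ uses only forms $\gamma$ with $\supp\gamma\subseteq J(Z)$ for some $|Z|\le k$. On this set of forms, write $\gamma\sim\gamma'$ if $\gamma-\gamma'=\gamma_y$ for a short $y$. The relation is reflexive and symmetric.

Suppose that $\gamma-\gamma'=\gamma_y$ and $\gamma'-\gamma''=\gamma_{y'}$, with $y,y'$ short. By \eqref{eq:supp},
\[
J(\supp(y+y'))=\supp(\gamma-\gamma'')\subseteq J(Z)\qquad\text{for some }|Z|\le2k .
\]
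By \eqref{eq:cover}, $\supp(y+y')\subseteq\spn Z$. So $y+y'$ is short, and $\sim$ is an equivalence relation.

In each class, fix a representative $\gamma^0$ and write each member as $\gamma=\gamma^0+\gamma_{y(\gamma)}$ with $y(\gamma)$ short. As just shown, $y(\gamma)-y(\gamma')$ is short within a class. Therefore
\[
\pE[f^2]=\sum_{\gamma,\gamma'}\hat f(\gamma)\overline{\hat f(\gamma')}\,\pE[\chi\circ(\gamma-\gamma')]
=\sum_{\text{classes }\mathcal C}\Big|\sum_{\gamma\in\mathcal C}\hat f(\gamma)\chi(\ip{y(\gamma),\beta})\Big|^2\ge0.\qedhere
\]
\end{proof}

\subsection{The Distribution and Its Moments}\label{sec:moments}

Fix $\ell\ge6$. Let $\|\pE\|=\sup\{|\pE f|:\|f\|_\infty\le1\}$, and put $S=e^{2k}M^k$. Apply Theorem~\ref{thm:descent} with the set $\Sigma$ from Lemma~\ref{lem:base}, with the sets
\[
I_\nu=J(\{u_1,\dots,u_k\}),\qquad\nu=(u_1,\dots,u_k)\in\cT^k,
\]
and with $\delta=1/(2S\|\pE\|)$. We obtain $V=\bigcup_iV_i$, $\Omega$ and $c$.

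For $x\in\Omega$, write $c(x)=(c(x_1),\dots,c(x_R))$, and call $a_u(x)=\{x_i:i\in J_u\}$ a \emph{face of type $u$}. The face is \emph{valid} if $w_u(c(x))=1$; this depends only on the face. Let $\cS$ be the set of valid faces. With independent uniform signs $(\xi_y)_{y\in V}$, define $X\in\{\pm1\}^\cS$ by
\[
X_a=\prod_{y\in a}\xi_y .
\]
The faces are distinct nonempty sets, so $X$ has mean zero and identity covariance. We first reduce its moments to vectors supported on few vertices.

\begin{lemma}[Localization]\label{lem:local}
Let $q$ be even and $v\in\R^\cS$. There are $W\subseteq V$ with $|W|\le qR^2$, and $v'\in\R^\cS$ supported on faces contained in $W$, such that
$\|v'\|_2=\|v\|_2$ and $\|\ip{X,v}\|_{L_q}\le\sqrt2\,\|\ip{X,v'}\|_{L_q}$.
\end{lemma}
\begin{proof}
The moment $\E\ip{X,v}^q$ is the sum of $v_{a_1}\cdots v_{a_q}$ over all tuples of faces that cover each vertex an even number of times. So we may assume $v\ge0$.

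We treat one part $V_i$ at a time, skipping it if no face in the support of $v$ meets it. Let $\pi$ be the probability distribution on $V_i$ with $\pi_y$ proportional to $\sum_{a\ni y}v_a^2$. Draw $L=qR$ independent samples from $\pi$, and let $n_y$ count the occurrences of $y$. For each face $a$ in the support that contains some $y\in V_i$, put
\[
v'_a=v_a\sqrt{n_y/(L\pi_y)} .
\]
Leave the other coordinates unchanged. Then $\|v'\|_2=\|v\|_2$ always holds, and the faces in the support of $v'$ use at most $L$ vertices of $V_i$.

Consider a tuple of faces in the support that covers each $y\in V_i$ exactly $2b_y$ times, and let $b=\sum_yb_y\le q/2$. Powers dominate falling factorials, so the multinomial factorial moments give
\[
\E\prod_yn_y^{b_y}\ge L(L-1)\cdots(L-b+1)\prod_y\pi_y^{b_y}\ge\Big(1-\frac1{2R}\Big)^{q/2}\prod_y(L\pi_y)^{b_y}.
\]
Summing over tuples, some outcome has $\|\ip{X,v'}\|_{L_q}\ge(1-\frac1{2R})^{1/2}\|\ip{X,v}\|_{L_q}$. Repeat this for all $R$ parts. The support only shrinks, and $(1-\frac1{2R})^R\ge\frac12$.
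\end{proof}

\begin{lemma}[Counting Faces]\label{lem:count}
Every set $W_0\subseteq V$ contains at most $\tau|W_0|^3$ valid faces.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:base}(a) to the lists $c(W_0\cap V_i)$. At most $\tau|W_0|$ types have a valid face inside $W_0$. It remains to show that each type $u$ has at most $|W_0|^2$ faces there. The argument is the simplest case of the generalized Sauer lemma \cite{HL95}.

View these faces as strings indexed by $J_u$, and count their distinct prefixes as the length grows. At position $i$, a prefix with $b$ extensions increases the count by $b-1\le\binom b2$, and it determines $\binom b2$ pairs in $W_0\cap V_i$. Two different prefixes cannot determine the same pair. If they did, they would differ at some earlier position $j$, and the graph between $V_j$ and $V_i$ would have a $4$-cycle. So the number of faces of type $u$ is at most $1+\sum_i\binom{|W_0\cap V_i|}2\le|W_0|^2$.
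\end{proof}

\begin{theorem}\label{thm:moments}
For all even $q\ge2$ and all $v\in\R^\cS$,
\[
\|\ip{X,v}\|_{L_q}\le16\sqrt\tau\,R^2\,q^{\frac12+\frac3{2\ell}}\,\|v\|_2 .
\]
\end{theorem}
\begin{proof}
Take $W$ and $v'$ from Lemma~\ref{lem:local}. Join two vertices if they occur together in a point of $\Omega$. By Theorem~\ref{thm:descent}(a) and Fact~\ref{f:moore}, each $W'\subseteq W$ spans at most
\[
\sum_{i<j}2|W|^{1/\ell}\big(|W'\cap V_i|+|W'\cap V_j|\big)\le2R|W|^{1/\ell}|W'|
\]
edges. Repeatedly removing a vertex of minimum degree, we can order $W$ so that each vertex has at most $4R|W|^{1/\ell}$ earlier neighbors.

A face whose last vertex is $y$ consists of $y$ and some earlier neighbors of $y$. By Lemma~\ref{lem:count} and $\ell\ge6$, the number of valid faces with last vertex $y$ is at most
\[
\tau\big(5R|W|^{1/\ell}\big)^3\le\kappa:=125\,\tau R^4q^{3/\ell}.
\]
Group the faces by their last vertex to write $\ip{X,v'}=\sum_{y\in W}\xi_y\phi_y$, where $\phi_y$ depends only on earlier signs. By Cauchy--Schwarz, $\phi_y^2$ is at most $\kappa$ times the sum of $(v'_a)^2$ over the faces with last vertex $y$. Fact~\ref{f:azuma} gives $\|\ip{X,v'}\|_{L_q}\le\sqrt{\kappa q}\,\|v\|_2$. The claim follows because $\sqrt{250}<16$.
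\end{proof}

\subsection{Ruling Out Certificates}\label{sec:nocert}

\begin{theorem}\label{thm:nocert}
Let $m$ be even with $4\le m\le2k$, and let $B_0=\frac12M^{1/2-1/m}$. The law of $X$ is not $(B_0,m)$-certifiably bounded in degree $2k$.
\end{theorem}
\begin{proof}
Suppose that it is. By Fact~\ref{f:homog}, there is a vector-valued form $Q$ of degree $k$ with
\begin{equation}\label{eq:cert}
B_0^m\|v\|_2^{2k}-\|v\|_2^{2k-m}\,\E\ip{X,v}^m=\|Q(v)\|_2^2 .
\end{equation}
Write $Q(v)=\sum Q_{a_1,\dots,a_k}v_{a_1}\cdots v_{a_k}$ with symmetric coefficients. Identity \eqref{eq:cert} gives $\|Q(v)\|_2\le M^{k/2}\|v\|_2^k$. By polarization,
\[
\|Q_{a_1,\dots,a_k}\|_2\le\frac{k^k}{k!}M^{k/2}\le\sqrt S .
\]

For $x\in\Omega$, let $v(x)\in\R^\cS$ be the indicator vector of the valid faces among $(a_u(x))_{u\in\cT}$. Then $\|v(x)\|_2^2=\sum_uw_u(c(x))$. Also, $\E\prod_{j\le m}X_{a_{u_j}(x)}$ is $1$ if $u_1+\dots+u_m=0$ and is $0$ otherwise. So at $v=v(x)$, the left side of \eqref{eq:cert} equals $F(c(x))$, where
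\[
F=B_0^m\Big(\sum_uw_u\Big)^k-\Big(\sum_uw_u\Big)^{k-m/2}\sum_{u_1+\dots+u_m=0}w_{u_1}\cdots w_{u_m}.
\]

For $\nu=(u_1,\dots,u_k)$, let $f_\nu(x)=S^{-1/2}Q_{a_{u_1}(x),\dots,a_{u_k}(x)}$ if these $k$ faces are valid, and let $f_\nu(x)=0$ otherwise. This function has norm at most $1$ and depends only on the coordinates in $I_\nu$. By \eqref{eq:cert},
\[
F(c(x))/S=\Big\|\sum_\nu f_\nu(x)\Big\|_2^2 .
\]
Theorem~\ref{thm:descent}(b) now shows that $F/S$ is within $\delta$ of a function $\|\sum_\nu f'_\nu\|_2^2$ on $\Sigma^R$. Applying Lemma~\ref{lem:base}(c) to each coordinate of $\sum_\nu f'_\nu$, we get
\[
\pE F\ge-S\delta\|\pE\|=-\tfrac12 .
\]

On the other hand, $F$ has degree at most $2k$ in the $w_u$. By Lemma~\ref{lem:base}(b), $\pE F$ is obtained by setting every $w_u$ to $1$. The number of $m$-tuples in $\cT$ with sum zero is
\[
2^{-r}\sum_{\lambda\in\F_2^r}\Big(\sum_{u\in\cT}(-1)^{\ip{\lambda,u}}\Big)^m\ge\frac{M^m}{M+1}\ge\frac{M^{m-1}}2 .
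\]
Hence $\pE F\le(2^{-m}-\frac12)M^{k+m/2-1}\le-\frac7{16}M^3<-\frac12$, a contradiction.
\end{proof}

\subsection{Normalization: Proof of Theorem~\ref{thm:main}}\label{sec:final}

Choose $\ell\ge\max\{6,3/(2\eps)\}$, and put $\theta=1/(16\sqrt\tau R^2)$. For fixed $k$, the quantity $1/\theta$ grows polynomially in $r$, while $M=2^r-1$. So we can choose $r$ with
\[
B/\theta\le\tfrac12M^{1/4}.
\]
Construct $X$ with these parameters. Let $(\zeta_a)_{a\in\cS}$ be independent signs of mean $\theta$, independent of $X$, and let $P$ be the law of $Y=(\zeta_aX_a)_{a\in\cS}$. Then $Y$ lies in the hypercube, has mean zero and identity covariance, and satisfies $\E[Y\mid X]=\theta X$.

Given $X$, the variable $\ip{Y-\theta X,v}$ is a sum of independent centered terms with ranges of length $2|v_a|$. Fact~\ref{f:azuma} and Theorem~\ref{thm:moments} give
\[
\|\ip{Y,v}\|_{L_q}\le\|\ip{Y-\theta X,v}\|_{L_q}+\theta\|\ip{X,v}\|_{L_q}\le\big(q^{1/2}+q^{1/2+\eps}\big)\|v\|_2 .
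\]
This proves (i).

Suppose that $P$ were $(B,m)$-certifiably bounded in degree $2k$. By Fact~\ref{f:jensen}, the law of $X$ would be $(B/\theta,m)$-certifiably bounded in degree $2k$. Since $B/\theta\le\frac12M^{1/4}\le B_0$, this contradicts Theorem~\ref{thm:nocert}. This proves (ii). \qed

\section{Implications of Theorem~\ref{thm:main}}\label{sec:impl}

\subsection{The Threshold and Finer Moment Assumptions}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $\alpha\ge2$, an $(s,\alpha)$-sub-Weibull distribution is $(s,2)$-sub-Weibull. So Theorem~\ref{thm:dhpt} gives $(1)\Rightarrow(2)$. The implication $(2)\Rightarrow(3)$ is immediate.

Now let $\alpha<2$, and fix any $m$, $k$ and $B$. Apply Theorem~\ref{thm:main} with $\eps=1/\alpha-1/2$ and bound $2B$. The law of $Y/2$ is $(1,\alpha)$-sub-Weibull and is not $(B,m)$-certifiably bounded in degree $2k$. Hence (3) fails.
\end{proof}

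The examples can be combined into a single class that lies inside every sub-Weibull class with $\alpha<2$.

\begin{corollary}[One Moment Profile]
There is a function $\varphi(q)\le q^{1/2+o(1)}$ with the following property. For every $B$, every even $m\ge4$ and every $2k\ge m$, some centered distribution with identity covariance satisfies $\|\ip{Y,v}\|_{L_q}\le\varphi(q)\|v\|_2$ for all $v$ and all even $q$, but is not $(B,m)$-certifiably bounded in degree $2k$.
\end{corollary}
\begin{proof}
For $n\ge2$, let $Y_n\in\{\pm1\}^{d_n}$ be given by Theorem~\ref{thm:main} with $\eps=1/n$ and $B=k=n$. Let $\varphi(q)$ be the supremum of $\|\ip{Y_n,v}\|_{L_q}$ over all $n$ and all unit $v$. For every $n$, we have $\varphi(q)\le\max\{\sqrt{d_2},\dots,\sqrt{d_n},\,2q^{1/2+1/n}\}$. Thus $\varphi(q)\le q^{1/2+o(1)}$. For given $B$, $m$ and $k$, use $Y_n$ with $n\ge\max\{B,k\}$.
\end{proof}

Taking $\eps\le1/\log_2q_0$ in Theorem~\ref{thm:main} gives $\|\ip{Y,v}\|_{L_q}\le4\sqrt q\,\|v\|_2$ for all even $q\le q_0$. So adding any fixed number of subgaussian moments to a sub-Weibull assumption does not restore certifiability. Since $\E\ip{Y,v}^2=\|v\|_2^2$, all of these conclusions also hold for the hypercontractive versions of the definitions, in which $\|v\|_2^2$ is replaced by the variance in direction $v$.

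\subsection{Empirical Moments}

Algorithms work with the moments of a sample. The lower bound passes to them.

\begin{corollary}[Samples]
Let $P$, $B\ge1$, $k$ and $m$ be as in Theorem~\ref{thm:main}, and let $Y_1,\dots,Y_n$ be independent samples from $P$. With probability at least $1-\exp(-n/(8d^{m/2}))$, the form
\[
\tfrac12B^m\|v\|_2^m-\frac1n\sum_{j=1}^n\ip{Y_j,v}^m
\]
does not agree on the unit sphere with a sum of squares of polynomials of degree at most $k$.
\end{corollary}
\begin{proof}
The cone of sums of squares of degree-$k$ forms is closed. By Fact~\ref{f:homog} and separation, there is a linear functional $\mathcal L$, nonnegative on this cone, such that
$\psi(y)=\mathcal L[\|v\|_2^{2k-m}\ip{y,v}^m]$ satisfies $\E\psi(Y)>B^m\mathcal L[\|v\|_2^{2k}]$.

For $y\in\{\pm1\}^d$, the form $d^{m/2}\|v\|_2^m-\ip{y,v}^m$ is a sum of squares. Hence $0\le\psi(y)\le d^{m/2}\mathcal L[\|v\|_2^{2k}]$. In particular $\mathcal L[\|v\|_2^{2k}]>0$, and we normalize it to $1$. By the multiplicative Chernoff bound, $\frac1n\sum_j\psi(Y_j)>B^m/2$ with the stated probability. On this event, $\mathcal L$ rules out the certificate.
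\end{proof}

\section{Conclusions and Open Problems}

Among the tail classes $\exp(-t^\alpha)$, the subgaussian class is the largest one with dimension-free SoS moment certificates. Any positive result for $\alpha<2$ must use more than the tails of projections, as the results for Poincar\'e and log-concave distributions do.

\paragraph{Inside the Critical Window}
We have not decided the question for moment growth such as $\sqrt q\log q$. Does certifiability fail for the profile $\sqrt q\,\omega(q)$ whenever $\omega(q)\to\infty$? A version of Theorem~\ref{thm:descent} in which the density of subgraphs grows arbitrarily slowly with their size would prove this.

\paragraph{Quantitative Bounds and Other Algorithms}
Our gap grows extremely slowly with the dimension, while the upper bound in Table~\ref{tab} is polynomial. What is the correct growth for a fixed $\alpha$ close to $2$? It also remains open whether, for such $\alpha$, a polynomial-time algorithm outside the SoS hierarchy can certify a dimension-free bound.

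\end{document}
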